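\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{construction}[theorem]{Construction}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
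\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\wrong}{\mathrm{wr}}

\title{Hypercontractivity without a Certificate:\\ A Lower Bound for Outlier-Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klivans, Kothari and Meka showed that linear regression with a constant fraction of outliers takes polynomial time when the examples are \emph{certifiably} hypercontractive. Statistically, hypercontractivity alone is enough. We show that efficient statistical query algorithms cannot do without the certificate.

Assume that 3SAT has no randomized algorithm running in time $2^{n^{1-\eps}}$ for any $\eps>0$. Then, for every $k$ and every constant corruption rate, no polynomial-time statistical query algorithm finds a predictor, linear or not, that is noticeably better than a constant. This holds even if some linear function explains $99\%$ of the variance of the labels, and every projection of the clean examples obeys the Gaussian moment bounds up to order $k$, to within $1\%$.

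The bound on running time is essential. Polynomially many queries suffice when computation is free, and polynomial time suffices when a certificate exists.

The proof hides a satisfying assignment in a subspace of tensors, in such a way that deleting one small set of examples restores hypercontractivity in all directions at once.
\end{abstract}

\section{Introduction}

Efficient robust estimators often need more from the data than inefficient ones do. Linear regression is the basic example. Klivans, Kothari and Meka~\cite{KKM18} proved that a small constant fraction of adversarial outliers can be tolerated whenever the examples are \emph{hypercontractive}, meaning that
\begin{equation}\label{eq:hyp}
\E\ip{u,x}^4\le K_4\cdot\big(\E\ip{u,x}^2\big)^2\qquad\text{for all }u\in\R^d .
\end{equation}
Their polynomial-time algorithm requires in addition that \eqref{eq:hyp} have a sum-of-squares proof. So does the later algorithm with the optimal error rate~\cite{BP21}.

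Certificates are now known to exist for all subgaussian~\cite{DHPT25} and all log-concave distributions~\cite{Sto26}. Under finitely many moment bounds, the known polynomial-time algorithms tolerate a corruption rate that decreases with the dimension~\cite{HT26} or with the condition number of the covariance~\cite{JLST21}. Hopkins and Tiegel~\cite{HT26} describe the removal of such extra assumptions as a central open question in algorithmic statistics.

\emph{Verifying} \eqref{eq:hyp} is known to be hard under standard conjectures~\cite{BBH12,HL19}. This does not settle the question, since a regression algorithm is promised that \eqref{eq:hyp} holds and never has to verify it. In this paper we prove a lower bound for regression itself, against efficient statistical query algorithms.

\subsection{Outlier-Robust Regression with Statistical Queries}

For a distribution $\cD$ on $\R^d\times\R$ and a function $f$, let $\err_\cD(f)=\E_\cD(f(x)-y)^2$. Let $\opt(\cD)$ be the least error of a linear function. We use a weak adversary, which only adds outliers. This makes the lower bound stronger.

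\begin{definition}[$\eta$-Contamination]
An $\eta$-contamination of $\cD$ is a distribution $\cQ=(1-\eta)\cD+\eta\,\cE$, where $\cE$ is arbitrary.
\end{definition}

\begin{definition}[Statistical Query Algorithms \cite{Kea98}]
A statistical query (SQ) algorithm with tolerance $\tau$ is a randomized algorithm that may submit circuits $\phi:\R^d\times\R\to[-1,1]$. For each one it receives some number within $\tau$ of $\E_\cQ\phi$. We also let it draw unlabeled examples from $\cQ$. Its output is a circuit.
\end{definition}

As in Kearns' original definition, we account for running time as well as for queries. The size of each circuit counts toward the running time. \emph{Polynomial-time} means that both the time and $1/\tau$ are $\poly(d)$.

\subsection{Statement of Results}

The hard distributions satisfy a very strong form of \eqref{eq:hyp}.

\begin{definition}[Gaussian Moment Bounds]
A distribution on $\R^d$ has \emph{$(k,\gamma)$-Gaussian moment bounds} if it is symmetric about the origin and, for all $u\in\R^d$ and all positive integers $r\le k/2$,
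\[
\E\ip{u,x}^{2r}\le(1+\gamma)\,(2r-1)!!\,\big(\E\ip{u,x}^2\big)^r .
\]
\end{definition}

Our assumption is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH90}.

\begin{hypothesis}[SH]
There is no $\eps>0$ for which a bounded-error randomized algorithm decides 3SAT on formulas of size $n$ in time $2^{O(n^{1-\eps})}$.
\end{hypothesis}

We do not use the stronger Exponential Time Hypothesis, which has recently been refuted. See~\cite{MIT26} for that development and for equivalent forms of SH.

\begin{theorem}\label{thm:main}
Assume SH. For every $\gamma\in(0,1/2)$ there is an $M$ such that, for all $k$, $\eta>0$ and $C\ge1$, there are $c>0$ and $B$ with the following property. Consider the distributions $\cD$ on $\R^d\times[-M,M]$ for which
\begin{enumerate}
\item[(i)] the marginal on $x$ has $(k,\gamma)$-Gaussian moment bounds,
\item[(ii)] $B^{-1}I\preceq\E_\cD\, xx^\top\preceq BI$, and
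\item[(iii)] $\opt(\cD)\le\gamma$.
\end{enumerate}
No SQ algorithm with $d^C$ queries, tolerance $d^{-C}$ and running time $d^{(\log d)^c}$ can, for all large $d$ and every $\eta$-contamination of every such $\cD$, output with probability $2/3$ a function $f$ with $\err_\cD(f)\le1-\gamma$.
\end{theorem}

The labels in our instances have variance close to $1$. Thus a linear function predicts them almost perfectly, while no efficient SQ algorithm does noticeably better than predicting zero. This is so although the kurtosis in every direction is at most $3(1+\gamma)$ and $\eta$ is an arbitrarily small constant.

Two positive results locate the difficulty (Proposition~\ref{prop:filter}). Under \eqref{eq:hyp} alone, polynomially many queries give error $\opt(\cD)+O(\sqrt{K_4\eta})M^2$. If \eqref{eq:hyp} has a sum-of-squares proof, the same algorithm runs in polynomial time. So Theorem~\ref{thm:main} separates hypercontractivity from certifiable hypercontractivity within a single model of computation. Together with~\cite{DHPT25}, it shows that in this model Gaussian bounds on \emph{all} moments suffice for efficient robust regression, and Gaussian bounds on any \emph{fixed number} of moments do not.

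\paragraph{Application to Learning Halfspaces under Nasty Noise.}
The same instances rule out weak learning of halfspaces when a small fraction of the distribution may be replaced, as in the nasty noise model of~\cite{BEK02}.

\begin{corollary}\label{cor:half}
Assume SH, and fix $k$ and $\gamma,\eta>0$. Suppose $x$ has $(k,\gamma)$-Gaussian moment bounds and $\cQ$ is within total variation distance $\eta$ of the law of $(x,\sign\ip{\ell,x})$. No polynomial-time SQ algorithm finds, for every such $\cQ$ and with probability $2/3$, a classifier that agrees with $\sign\ip{\ell,x}$ with probability at least $1/2+\gamma$.
\end{corollary}

\paragraph{What Is Not Proved.}
The algorithm may use unlabeled examples in any way, but it sees labels only through statistical queries. We do not prove hardness for algorithms that inspect individual labels. That extension remains open, as does the exactly realizable case $\opt(\cD)=0$.

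\subsection{Our Approach}

\paragraph{Part One: One set of outliers must explain every bad direction.}
We encode a formula on $n$ variables by a subspace $V$ of tensors, of dimension at most $2^{n^{1-\eps}+1}$. A satisfying assignment $w^*$ becomes a rank-one tensor $v^*\in V$. We then \emph{probe} a tensor by contracting it with $t$ independent Gaussian vectors, each on its own random set of modes. On $v^*$ the result is a product of $t$ Gaussians. It has variance $1$ but is tiny outside a rare event, and that event will define the outliers. On a tensor that is far from rank one, the norm of the result is concentrated.

The trouble lies in between. A perturbation of $v^*$ can look rank-one to the probe and yet be large on a different rare event, which would destroy hypercontractivity of the inliers. We show that for any given tensor this happens only in a limited range of sizes of the random sets. We therefore draw the size from many widely separated scales. The analysis compares two copies of the tensor, mode by mode.

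\paragraph{Part Two: Labels that can be read only with a key.}
The key is the restriction of $w^*$ to a set of variables, cut into $b$ blocks. Each example contains random tables that assign a sign to every possible value of every block. The label is masked by products of the $b$ signs that the key selects. Such a product usually equals a polynomial of degree $O(\sqrt b)$ in the signs. So a linear function can unmask the label using coordinates indexed by only $O(\sqrt b)$ blocks at a time. For large $b$, the number of keys is then an arbitrarily large power of the dimension.

On its own, this construction is not hypercontractive, because every wrong key gives a polynomial with heavy tails. We therefore attach to each coordinate a tensor in $V$ that must agree with the values indexing that coordinate. The probe adds a large amount of nearly Gaussian noise to the coordinates of wrong keys, and almost none to the true predictor.

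\paragraph{Part Three: From queries to assignments.}
Without $w^*$ we can sample the examples but not the labels. We run the algorithm anyway, answering its queries as if labels were independent of examples. A query can expose this for only polynomially many keys, and we can list them. If the algorithm is correct, the true key is on the list. Short lists for random sets of variables determine most of $w^*$, in total time $2^{n^{1-\Omega(1)}}$.

\subsection{Related Work}

The algorithms closest to our setting are those of~\cite{KKM18,BP21,ZJS22}, which assume a certificate. Jambulapati, Li, Schramm and Tian~\cite{JLST21} need none, but require $\eta$ times the condition number to be small. The condition number of our instances does not grow with $d$, although it is much larger than $1/\eta$. Hopkins and Tiegel~\cite{HT26} certify \eqref{eq:hyp} for every distribution satisfying it, at the cost of a factor $\sqrt d$ in $K_4$.

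Known SQ and low-degree lower bounds for regression with Gaussian examples~\cite{DKS19,ABCS26} concern algorithms that use fewer than about $d^2$ samples. Those instances become easy with a larger polynomial number of samples. Our bound applies to every polynomial. Barak et al.~\cite{BBH12} and Hopkins and Li~\cite{HL19} prove hardness of certifying moment bounds. Their non-hypercontractive instances are not promised to be close to hypercontractive ones, so a robust estimator owes nothing on them. Part One addresses this point. We know of no earlier lower bound for regression under \eqref{eq:hyp} that allows arbitrary polynomial resources and excludes all nontrivial prediction.

Several of our tools come from earlier work. Short encodings of SAT by rank-one tensors are due to Aaronson et al.~\cite{ABD09}, and were connected to hypercontractivity in~\cite{HM13,BBH12}. The mode-by-mode comparison of two copies, and the separability of that test, appear in Harrow and Montanaro~\cite{HM13}; see also~\cite{Rai98}. That parity agrees with a polynomial of degree $O(\sqrt b)$ on most inputs is classical~\cite{ABFR94}, and Daniely~\cite{Dan16} used it to prove hardness of learning halfspaces. Our list-size bound is the usual SQ argument for parities~\cite{Kea98,BFJ94}. We isolate an assignment by sparse hashing, following~\cite{VV86,CIKP08}.

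\section{Preliminaries and Notation}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$. The factors of a tensor product are called \emph{registers}. For a unit tensor $T$ and a set $I$ of registers, $\rho_I$ is the partial trace of $TT^*$ over the registers outside $I$. It is positive semidefinite and has trace $1$. A vector on some of the registers \emph{annihilates} $T$ if contracting $T$ with it gives zero.

Algorithms and circuits read real numbers to finite precision. Our examples include independent Gaussian noise in every coordinate, so their roundings can be sampled with negligible statistical error. We do not mention precision again. Throughout, $n$ is sufficiently large in terms of all constants.

\subsection{Moment Inequalities}

\begin{fact}\label{fact:mom}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] If $f$ is a vector-valued polynomial of degree at most $\Delta$ in independent standard Gaussians, or in independent uniform signs, then $\||f|^2\|_p\le(2p-1)^\Delta\,\E|f|^2$.
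\item[(b)] If $X_i$ are independent real random variables with mean zero, then $\|\sum_iX_i\|_p^2\le4p\sum_i\|X_i\|_p^2$.
\end{enumerate}
\end{fact}

Part (a) is the hypercontractive inequality~\cite{OD14}, applied to each coordinate. Part (b) follows from symmetrization and Khintchine's inequality.

\subsection{Stable Formulas}

\begin{fact}[\cite{Din07,PY91}]\label{fact:pcp}
There are constants $\gamma_0>0$ and $D_0$, and a polynomial-time map from 3CNFs of size $s$ to 3CNFs $\Phi$ on $n\le s\cdot\poly(\log s)$ variables, each occurring in at most $D_0$ clauses, with the following property. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\gamma_0n$ clauses of $\Phi$.
\end{fact}

A small constant $\eps\in(0,1/1000]$ will be fixed last. Put
\[
\lambda=n^\eps,\qquad h=\lceil n/\lambda\rceil,\qquad L=\lceil\lambda^4\rceil,\qquad q=L+1 .
\]
Boolean values are written as $\pm1$, and clauses may have fewer than three literals.

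\begin{definition}[Stability]
A 3CNF $\Psi$ is \emph{stable with solution $w^*$} if it has at most $n\lambda^2$ variables, each occurring in at most $\lambda^2$ clauses, $w^*$ satisfies it, and every assignment $w$ violates at least $\dist(w,w^*)/\lambda^4$ of its clauses.
\end{definition}

\begin{lemma}[Isolation]\label{lem:iso}
There is a randomized polynomial-time algorithm that maps a satisfiable $\Phi$ as in Fact~\ref{fact:pcp} to a 3CNF $\Psi$, whose variables include those of $\Phi$, such that the following holds with probability at least $2^{-O(h\log n)}$. The formula $\Psi$ is stable, and its solution violates at most $2h$ clauses of $\Phi$.
\end{lemma}

The proof is in Appendix~\ref{app:iso}.

\section{Probing a Hidden Assignment}\label{sec:probe}

Fix a stable formula $\Psi$ with solution $w^*$. Divide its variables into \emph{buckets} of size $L$, padding with new variables fixed by unit clauses. Give each bucket three registers. Each is a copy of $\R^q$, with basis consisting of $e_0$ and a vector $e_u$ for every variable $u$ in the bucket. Let $H$ be the tensor product of all registers. There are at most $3n/\lambda^2+3\le n$ registers, so $\dim H\le2^h$.

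An assignment $w$ places the unit vector $v_j(w)=q^{-1/2}(e_0+\sum_uw_ue_u)$ in register $j$. Write $v_j^*=v_j(w^*)$ and $v_I^*=\bigotimes_{j\in I}v_j^*$, and let $v^*\in H$ be the product over all registers.

Let $V\subseteq H$ be the subspace annihilated by the following vectors, which we call \emph{equations}:
\begin{enumerate}
\item[(E1)] $e_u\otimes e_{u'}-e_{u'}\otimes e_u$, on any two registers of one bucket, for all pairs of basis vectors;
\item[(E2)] $e_u\otimes e_u-e_0\otimes e_0$, on the first two registers of the bucket of $u$;
\item[(E3)] $\bigotimes_i(e_0+z_ie_{u_i})$, for each clause, where $z_i$ is the value of $u_i$ that falsifies the $i$th literal, and the $i$th factor acts on the $i$th register of the bucket of $u_i$.
\end{enumerate}
Then $v^*\in V$. We say that $T$ \emph{pins} the variable $u$ to $z\in\{\pm1\}$ if $e_0-ze_u$, on the first register of the bucket of $u$, annihilates $T$. Thus $v^*$ pins each $u$ to $w^*_u$.

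\begin{mdframed}
\begin{construction}[The Probe]\label{con:probe}
\textbf{Given:} positive integers $t$ and $S$.
\begin{enumerate}
\item Choose $s\in[S]$ uniformly and put $\beta=n^{-1/2}q^{-12s}$.
\item Form disjoint sets $I_1,\dots,I_t$ of registers. Each register independently joins each set with probability $\beta$, and joins none with probability $1-t\beta$.
\item For each $l$, draw a standard Gaussian vector $g_l$ in the tensor product of the registers in $I_l$. If $I_l$ is empty, $g_l$ is a scalar.
\item Output the linear map $A$ that contracts a tensor with $g=g_1\otimes\dots\otimes g_t$.
\end{enumerate}
\end{construction}
\end{mdframed}

The goal of this section is the next lemma. The event $G$ in it does not depend on $T$.

\begin{lemma}[Behavior of the Probe]\label{lem:probe}
For every integer $p\ge2$ and every $\delta\in(0,1/10)$ there are $t$ and $S$ such that the following holds whenever $\eps\le1/(1000S)$. The event $G=\{|Av^*|^2\le\delta\}$ has probability at least $1-\delta$, and conditioned on $G$:
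\begin{enumerate}
\item[(a)] $\||AT|^2\|_p\le2|T|^2$ for every $T\in V$;
\item[(b)] $\E|AT|^2\ge|T|^2/2$ for every $T\in V$ that pins at least $n^{0.9}$ variables $u$ to $-w_u^*$.
\end{enumerate}
\end{lemma}

\subsection{Nearly Rank-One Tensors Are Near the Solution}

\begin{lemma}\label{lem:rigid}
Let $O$ be a set of registers. Let $T$ be a complex unit tensor on the remaining registers that is annihilated by every equation not involving $O$. Put $\iota_j=1-\tr\rho_j^2$. Then
\[
\sum_{j\notin O}\big(1-\ip{v_j^*,\rho_jv_j^*}\big)\le q^{10}\Big(|O|+\sum_{j\notin O}\iota_j\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi_j$ be a top unit eigenvector of $\rho_j$. Its eigenvalue is at least $1-\iota_j$. By a union bound for commuting projectors, $\psi_I=\bigotimes_{j\in I}\psi_j$ satisfies $\ip{\psi_I,\rho_I\psi_I}\ge1-\sum_{j\in I}\iota_j$. If $\Pi$ is an orthogonal projector with $\Pi\rho_I=0$, then $\rho_I\preceq 1-\Pi$, and therefore
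\begin{equation}\label{eq:near}
|\Pi\psi_I|^2\le\sum_{j\in I}\iota_j .
\end{equation}

Call a bucket \emph{good} if it has no register in $O$ and the sum $\epsilon^2$ of its three values $\iota_j$ is at most $q^{-6}$. The number $n_{\rm bad}$ of other buckets is at most $|O|+q^6\sum_j\iota_j$.

Consider a good bucket, with vectors $\psi_1,\psi_2,\psi_3$. By (E1), we may apply \eqref{eq:near} to the antisymmetric projector. This gives $1-|\ip{\psi_1,\psi_i}|^2\le2\epsilon^2$. Choose phases so that $\psi=\psi_1$ has $\psi(0)\ge0$ and $|\psi_i-\psi|\le2\epsilon$. By (E2) and \eqref{eq:near}, for each $u$,
\[
|\psi(u)^2-\psi(0)^2|\le\sqrt2\,\epsilon+2\epsilon\le4\epsilon .
\]
Averaging over coordinates gives $|\psi(0)^2-1/q|\le4\epsilon$. Hence $|\psi(0)-q^{-1/2}|\le4\epsilon\sqrt q$ and $\psi(0)\ge(2q)^{-1/2}$. One of the two numbers $|\psi(u)\pm\psi(0)|$ is at least $\psi(0)$, so the other is at most $6\epsilon\sqrt q$. Thus there is an assignment $w$ to the bucket with
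\begin{equation}\label{eq:decode}
|\psi_j-v_j(w)|\le12q\epsilon\le12q^{-2}\qquad\text{for each of its registers }j.
\end{equation}
Combine these assignments, and extend $w$ arbitrarily to the other buckets.

Suppose $w$ violates a clause whose variables all lie in good buckets. Each normalized factor of its equation (E3) has inner product $\sqrt{2/q}$ with the corresponding $v_j(w)$. Its inner product with $\psi_j$ therefore has modulus at least $q^{-1/2}$. Then \eqref{eq:near} gives $q^{-3}\le3q^{-6}$, which is false. So $w$ violates at most $L\lambda^2n_{\rm bad}$ clauses. By stability, $\dist(w,w^*)\le L\lambda^6n_{\rm bad}\le q^3n_{\rm bad}$.

Buckets that are not good, or on which $w\ne w^*$, contribute at most $3(q^3+1)n_{\rm bad}$ to the sum in the lemma. By \eqref{eq:decode}, a register in any other bucket contributes at most $\iota_j+|\psi_j-v_j^*|^2\le145q^2\epsilon^2$. Adding these bounds proves the lemma.
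\end{proof}

\subsection{Comparing Two Copies}

Fix a unit tensor $T\in V$ and consider $T\otimes T$. On the two copies of register $j$, let $P_j^+$ and $P_j^-$ project onto the symmetric and antisymmetric subspaces. Let $P_j^*$ project onto $v_j^*\otimes v_j^*$. All these projectors commute. Splitting $T\otimes T$ into their joint eigenspaces, with squared norms as probabilities, defines two random sets of registers:
\[
\cK=\{j:P_j^-=1\},\qquad \cN=\{j:P_j^*=0\}.
\]
Let $K=|\cK|$ and $N=|\cN|$. The operator $P_j^+-P_j^-$ swaps the two copies of register $j$. Hence, for every fixed set $I$,
\begin{equation}\label{eq:swap}
\tr\rho_I^2=\E(-1)^{|\cK\cap I|},\qquad \ip{v_I^*,\rho_Iv_I^*}^2=\Pr[\cN\cap I=\emptyset].
\end{equation}
The next lemma says that $N$ is rarely large when $K$ is small.

\begin{lemma}\label{lem:twocopy}
For $0<\beta\le n^{-1/2}$, we have $\E\big[(1-\beta)^KN\big]\le7q^{10}/\beta$.
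\end{lemma}

\begin{proof}
Fix a set $O$ of registers. If $\omega_j$ is a uniformly random unit vector in $\mathbb C^q$, then
$P_j^+=\binom{q+1}2\E\,(\omega_j\omega_j^*)\otimes(\omega_j\omega_j^*)$.
Let $T_\omega$ be the contraction of $T$ with independent vectors $\omega_j^*$ on the registers $j\in O$. For every operator $X$ on the two copies of the remaining registers,
\begin{equation}\label{eq:sep}
\Big\langle T\otimes T,\ \Big(\prod_{j\in O}P_j^+\Big)X\,(T\otimes T)\Big\rangle
=\binom{q+1}2^{|O|}\,\E_\omega\ip{T_\omega\otimes T_\omega,\,X\,(T_\omega\otimes T_\omega)} .
\end{equation}

Lemma~\ref{lem:rigid} applies to each nonzero $T_\omega$ after normalization. In two copies of that normalized tensor, $P_j^-$ has mean $\iota_j/2$, and $1-P_j^*$ has mean at most $2(1-\ip{v_j^*,\rho_jv_j^*})$. So the right side of \eqref{eq:sep} is nonnegative for
\[
X=2q^{10}\Big(|O|+2\sum_{j\notin O}P_j^-\Big)-\sum_{j\notin O}(1-P_j^*).
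\]
Since $N\le|\cN\setminus O|+|O|$, we obtain
\[
\E\big[\one\{\cK\cap O=\emptyset\}\,N\big]\le4q^{10}\,\E\big[\one\{\cK\cap O=\emptyset\}\,K\big]+3q^{10}|O| .
\]
Now let $O$ contain each register independently with probability $\beta$. The indicator averages to $(1-\beta)^K$. The lemma follows from $K(1-\beta)^K\le1/\beta$ and $\E|O|\le\beta n\le1/\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}

\begin{proof}
Let $Y^*=|Av^*|^2$. It is the square of a product of $t$ independent standard Gaussians, so $\Pr[Y^*>\delta]\le(2/\pi)^{t/2}\delta^{-1/2}$. Choose $t$ to make this at most $\delta$.

Fix a unit tensor $T\in V$. For $R\subseteq[t]$ let $I_R=\bigcup_{l\in R}I_l$, and let $I=I_{[t]}$. Put
\[
Y=|AT|^2=\ip{g,\rho_Ig},\qquad f=\ip{v_I^*,\rho_Iv_I^*}\in[0,1],\qquad \Xi=Y-fY^*-(1-f).
\]
We show that $\Xi$ is small when $S$ is large.

First fix the sets $I_l$. Let $\Gamma_R=\rho_{I_R}-f\,v_{I_R}^*(v_{I_R}^*)^\top$. This is a partial trace of $\Gamma_{[t]}$, which has trace $1-f$. Write each $g_lg_l^\top$ as the identity plus a centered matrix $W_l$. Then
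\[
\Xi=\sum_{\emptyset\ne R\subseteq[t]}\Big\langle\Gamma_R,\ \bigotimes_{l\in R}W_l\Big\rangle .
\]
The terms are uncorrelated. Each $W_l$ has covariance operator at most $2$, and this bound tensorizes. Also $\ip{v_{I_R}^*,\rho_{I_R}v_{I_R}^*}\ge f$. Therefore
\[
\E_g\,\Xi^2\le\sum_{R\ne\emptyset}2^{|R|}\tr\Gamma_R^2\le\sum_{R\ne\emptyset}2^{|R|}\big(\tr\rho_{I_R}^2-f^2\big).
\]
Now average over the sets, keeping $\beta$ fixed. By \eqref{eq:swap}, the mean of $\tr\rho_{I_R}^2$ is $\E(1-2|R|\beta)^K\le\E(1-\beta)^K$, and the mean of $f^2$ is $\E(1-t\beta)^N$. Hence
\[
\E[\Xi^2\mid\beta]\le3^t\,\E\big[(1-\beta)^K-(1-t\beta)^N\big].
\]

We split the last expectation according to $N$. When $N\le1/(q\beta)$, the integrand is at most $t\beta N\le t/q$. The range $N>q^{11}/\beta$ contributes at most $7/q$, by Lemma~\ref{lem:twocopy}. The remaining range contributes at most
\[
\Pr\big[1/(q\beta)<N\le q^{11}/\beta\big].
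\]
For the $S$ possible values of $\beta$ these intervals are disjoint, and the law of $N$ does not depend on $\beta$. So these probabilities average to at most $1/S$, and $\E\,\Xi^2\le2\cdot3^t/S$.

By Fact~\ref{fact:mom}(a), $\|\Xi\|_{2p}\le2(4p)^t+1$. By Cauchy--Schwarz, $\E|\Xi|^p\le\|\Xi\|_2\|\Xi\|_{2p}^{p-1}$. We can thus choose $S$, depending only on $p$, $t$ and $\delta$, so that $\|\Xi\|_p\le\delta$. Conditioning on $G$ at most doubles this norm. Hence, conditioned on $G$,
\begin{equation}\label{eq:Y}
\|Y-(1-f)\|_p\le3\delta .
\end{equation}
This proves (a).

For (b), the wrongly pinned variables involve at least $n^{0.9}/L$ registers. In each of them, $T$ lies in the orthogonal complement of a unit vector whose squared inner product with $v_j^*$ is $2/q$. If $I$ contains $r$ of these registers, then $f\le(1-2/q)^r$. Our bound on $\eps$ gives $\beta\ge n^{-0.6}$ and $q\le n^{0.05}$. So
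\[
\E f\le(1-2n^{-0.6}/q)^{n^{0.9}/L}=o(1),
\]
and the same holds conditioned on $G$. Now (b) follows from \eqref{eq:Y}.
\end{proof}

\section{The Hard Distribution}\label{sec:hard}

\subsection{Labels}

We need a label that is close to a random signed sum, but whose law does not depend on the summands. Let $\cY$ be a set of $2^m$ real numbers. For almost every $\zeta\in\R^m$, the sums $\ip{\theta,\zeta}$ with $\theta\in\{\pm1\}^m$ are distinct. Let $\rk(\theta,\zeta)$ be the element of $\cY$ whose rank in $\cY$ equals the rank of $\ip{\theta,\zeta}$ among these sums. Then $\theta\mapsto\rk(\theta,\zeta)$ is a bijection. We write $\mathsf W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:label}
For every $\gamma>0$ there are $m$ and a symmetric set $\cY$ of $2^m$ nonzero rationals with the following properties. The uniform distribution $\nu$ on $\cY$ has variance at least $1$ and satisfies $\mathsf W_2(\nu,N(0,1))\le\gamma$. For uniform $\theta$ and an independent standard Gaussian $\zeta$,
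\[
\E\big(\rk(\theta,\zeta)-\ip{\theta,\zeta}/\sqrt m\big)^2\le\gamma/4 .
\]
\end{lemma}

\begin{proof}
Slightly dilated and rounded Gaussian quantiles give symmetric sets $\cY$ of variance at least $1$, with $\nu\to N(0,1)$ in $\mathsf W_2$ as $m\to\infty$. Let $\nu_\zeta$ be the law of $\ip{\theta,\zeta}/\sqrt m$ given $\zeta$. Matching by rank is the optimal coupling on the line, so the expectation in the lemma equals $\E\,\mathsf W_2(\nu,\nu_\zeta)^2$.

Take $\zeta$ to be the first $m$ terms of an infinite Gaussian sequence. Almost surely, $|\zeta|^2/m\to1$ and $\max_r\zeta_r^2/m\to0$. By the central limit theorem and convergence of second moments, $\mathsf W_2(\nu_\zeta,N(0,1))\to0$. The square of this distance is at most $2|\zeta|^2/m+2$, which is uniformly integrable. So its mean tends to zero.
\end{proof}

\subsection{Parameters and Coordinates}

Fix $k,\gamma,\eta,C$. We may assume that $k=2p\ge4$ and $\eta\le1/2$. Take $m,\cY,\nu$ from Lemma~\ref{lem:label}, and let $M=\max\cY$. Put $\gamma_1=\gamma_0/(8D_0)$. Choose $b$ so large that
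\begin{equation}\label{eq:b}
\Delta=\big\lceil\sqrt{3mb/\eta}\,\big\rceil\qquad\text{satisfies}\qquad(3C+1)(\Delta+2)\le\gamma_1b .
\end{equation}
For $z\in\{\pm1\}^b$, the product $\prod_iz_i$ is a function of $\sum_iz_i$. This sum takes at most $\Delta+1$ values in $[-\Delta,\Delta]$. By interpolation there is a multilinear polynomial
\[
F(z)=\sum_{P\subseteq[b],\ |P|\le\Delta}\widehat F(P)\prod_{i\in P}z_i
\qquad\text{with}\qquad F(z)=\prod_{i=1}^bz_i\ \text{ whenever }\Big|\sum_iz_i\Big|\le\Delta .
\]
From now on $P$ ranges over subsets of $[b]$ of size at most $\Delta$. Put $\kappa=\lceil3\cdot2^b/\eta\rceil$ and $\sigma^2=2^{-b}\gamma/4$. Four more constants $\Lambda_1,\Lambda_2,J,\delta$ are chosen, in this order, in Section~\ref{sec:analysis}. Lemma~\ref{lem:probe} then gives $t$ and $S$, and we set $\eps=1/(1000S)$.

Greedily color $\{\pm1\}^h$ so that distinct strings of the same color differ in more than $n^{0.9}$ places. This uses at most $(h+1)^{n^{0.9}}=2^{o(h)}$ colors and takes time $2^{O(h)}$.

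Besides $\Psi$, an instance is specified by a sequence $\pi$ of $bh$ distinct variables of $\Phi$, cut into $b$ blocks of length $h$, and by a color for each block. The \emph{key} is $a=(a_1,\dots,a_b)$, where $a_i\in\{\pm1\}^h$ lists the values of $w^*$ on block $i$. The colors are \emph{correct} if each $a_i$ has the color of block $i$.

We identify $\R^d$ with the space of families $T=(T_{P,\alpha})$ of tensors in $H$, indexed by a set $P$ and by $\alpha\in(\{\pm1\}^h)^P$. We write $T_\emptyset$ for the single component with $P=\emptyset$. Note that
\begin{equation}\label{eq:d}
2^h\le d\le2^{b+(\Delta+1)h}.
\end{equation}
Let $U\subseteq\R^d$ be the subspace defined by three conditions on each component:
\begin{enumerate}
\item $T_{P,\alpha}\in V$;
\item $T_{P,\alpha}$ pins the variables in the blocks $i\in P$ to the values given by $\alpha$;
\item $T_{P,\alpha}=0$ unless each $\alpha_i$ has the color of block $i$.
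\end{enumerate}
The orthogonal projector $\Pi_U$ can be computed in time $\poly(d)$ without knowing $w^*$.

\begin{mdframed}
\begin{construction}[The Corrupted Distribution $\cQ$]\label{con:Q}
\textbf{Given:} $\Psi$, $\pi$ and the colors.
\begin{enumerate}
\item Draw the following independently.
\begin{itemize}
\item Uniform tables $s_{r,i}:\{\pm1\}^h\to\{\pm1\}$, for $r\in[m]$ and $i\in[b]$.
\item Multipliers $\xi_{P,\alpha}$, for $P\ne\emptyset$, equal to $1-\kappa$ with probability $1/\kappa$ and to $1$ otherwise. They have mean zero.
\item Probes $A_1,\dots,A_J$.
\end{itemize}
\item Let $\mathbf A$ be the linear map that sends $T$ to the concatenation of
\begin{align*}
\text{signal:}\quad&m^{-1/2}\sum_{P,\alpha}\widehat F(P)\Big(\prod_{i\in P}s_{r,i}(\alpha_i)\Big)T_{P,\alpha}&&\text{for }r\in[m],\\
\text{links:}\quad&\Lambda_1^{1/2}\Big(T_\emptyset-\sum_\alpha\xi_{P,\alpha}T_{P,\alpha}\Big)&&\text{for }P\ne\emptyset,\\
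\text{probes:}\quad&(\Lambda_2/J)^{1/2}A_jT_{P,\alpha}&&\text{for all }j,P,\alpha .
\end{align*}
\item Draw independent standard Gaussian vectors $Z$ and $Z'$, and set
\[x=\Pi_U\mathbf A^\top Z+\sigma Z'.\]
\item Let $Z_1,\dots,Z_m\in H$ be the parts of $Z$ in the signal positions. Put $\zeta_r=\ip{Z_r,v^*}$ and $\theta_r=\prod_{i=1}^bs_{r,i}(a_i)$. Set $y=\rk(\theta,\zeta)$.
\end{enumerate}
\end{construction}
\end{mdframed}

Only Step 4 uses $w^*$. Since $\theta$ is uniform and independent of $\zeta$, the label has law $\nu$. Hence the product $\cQ^\otimes$ of the two marginals of $\cQ$ can be sampled in time $\poly(d)$ without knowing $w^*$.

\subsection{Analysis of the Distribution}\label{sec:analysis}

\begin{lemma}[Validity of the Instance]\label{lem:valid}
The constants $\Lambda_1,\Lambda_2,J,\delta,B$ can be chosen, depending only on $k,\gamma,\eta,C$, so that the following holds. If $\Psi$ is stable and the colors are correct, then $\cQ$ is an $\eta$-contamination of a distribution $\cD$ satisfying (i)--(iii) of Theorem~\ref{thm:main}.
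\end{lemma}

\begin{proof}
Write $a_P=(a_i)_{i\in P}$. Let $\mathcal G$ be the event that
\[
\Big|\sum_is_{r,i}(a_i)\Big|\le\Delta\ \text{ for all }r,\qquad
\xi_{P,a_P}=1\ \text{ for all }P\ne\emptyset,\qquad
|A_jv^*|^2\le\delta\ \text{ for all }j .
\]
We will take $\delta\le\eta/(3J)$. By Chebyshev's inequality and Lemma~\ref{lem:probe}, $\mathcal G$ fails with probability at most $mb/\Delta^2+2^b/\kappa+J\delta\le\eta$. Let $\cD$ be the law of $(x,y)$ given $\mathcal G$. Then $\cQ$ is an $\eta$-contamination of $\cD$.

All expectations below are conditioned on $\mathcal G$ unless we say otherwise. This conditioning does not affect $Z$, $Z'$, or the multipliers with $\alpha\ne a_P$. It leaves the probes independent.

\paragraph{Moments.}
Fix $\ell\in\R^d$ and let $T=\Pi_U\ell$. Given $\mathbf A$, the variable $\ip{\ell,x}$ is a centered Gaussian. Its variance is
\[
Y=|\mathbf AT|^2+\sigma^2|\ell|^2=Y_{\rm sig}+\Lambda_1Y_{\rm link}+\Lambda_2Y_{\rm probe}+\sigma^2|\ell|^2,
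\]
where the three terms come from the three parts of $\mathbf A$. We show that $Y$ is concentrated. Choose $\eps_0\in(0,1/4)$ with $\big(\frac{1+2\eps_0}{1-2\eps_0}\big)^p\le1+\gamma$. Define
\[
\dis=\sum_P|T_\emptyset-T_{P,a_P}|^2,\qquad \wrong=\sum_P\sum_{\alpha\ne a_P}|T_{P,\alpha}|^2 .
\]
These measure the disagreement among the components of the true key, and the mass on all other components. We use twice the inequality
\begin{equation}\label{eq:elem}
\big||v+v'|^2-|v|^2\big|\le\eps_0|v|^2+(2/\eps_0)|v'|^2 .
\end{equation}

\emph{Signal.} In the $r$th signal sum, write each $T_{P,a_P}$ as $T_\emptyset+(T_{P,a_P}-T_\emptyset)$. On $\mathcal G$, the copies of $T_\emptyset$ add up to $\theta_rT_\emptyset$, by the choice of $F$. The remainder is a polynomial of degree at most $\Delta$ in the table entries, in which distinct pairs $(P,\alpha)$ give distinct monomials. Before conditioning, its mean squared norm is at most $\max_P\widehat F(P)^2(\dis+\wrong)$. Conditioning at most doubles $L^p$ norms. By Fact~\ref{fact:mom}(a) and \eqref{eq:elem},
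\[
\big\|Y_{\rm sig}-|T_\emptyset|^2\big\|_p\le\eps_0|T_\emptyset|^2+C_1(\dis+\wrong),
\qquad C_1=(4/\eps_0)(2p-1)^\Delta\max_P\widehat F(P)^2 .
\]

\emph{Links.} On $\mathcal G$, the link for $P$, without its weight, is
\[
(T_\emptyset-T_{P,a_P})-\sum_{\alpha\ne a_P}\xi_{P,\alpha}T_{P,\alpha}.
\]
These multipliers are independent, centered and bounded by $\kappa$. Apply Fact~\ref{fact:mom}(b), with exponent $2p$, to each coordinate of the sum. With \eqref{eq:elem}, this gives
\[
\|Y_{\rm link}-\dis\|_p\le\eps_0\,\dis+C_2\,\wrong,\qquad C_2=16p\kappa^2/\eps_0 .
\]

\emph{Probes.} The variable $Y_{\rm probe}$ is the average of $J$ independent copies of $\sum_{P,\alpha}|AT_{P,\alpha}|^2$. By Lemma~\ref{lem:probe}(a) and Fact~\ref{fact:mom}(b),
\[
\|Y_{\rm probe}-\E Y_{\rm probe}\|_p\le8\sqrt{p/J}\,|T|^2 .
\]
Suppose $\alpha\ne a_P$ and $T_{P,\alpha}\ne0$. Then some $\alpha_i$ differs from $a_i$ and has the same color. So $T_{P,\alpha}$ pins at least $n^{0.9}$ variables wrongly. Lemma~\ref{lem:probe}(b) now gives $\E Y_{\rm probe}\ge\wrong/2$.

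Choose $\Lambda_1\ge C_1/\eps_0$, then $\Lambda_2\ge2(C_1+\Lambda_1C_2)/\eps_0$, and then $J$ with $8\Lambda_2\sqrt{p/J}\le\eps_0\sigma^2$. Put
\[
\mu=|T_\emptyset|^2+\Lambda_1\,\dis+\Lambda_2\E Y_{\rm probe}+\sigma^2|\ell|^2 .
\]
Adding the three estimates,
\[
\|Y-\mu\|_p\le\eps_0|T_\emptyset|^2+2\eps_0\Lambda_1\,\dis+\eps_0\Lambda_2\,\wrong/2+\eps_0\sigma^2|\ell|^2\le2\eps_0\mu .
\]
In particular $\E Y\ge(1-2\eps_0)\mu$. So, for $r\le p$,
\[
\E\ip{\ell,x}^{2r}=(2r-1)!!\,\E Y^r\le(2r-1)!!\,\big((1+2\eps_0)\mu\big)^r\le(1+\gamma)(2r-1)!!\,(\E Y)^r .
\]
The law of $x$ is symmetric, so this proves (i). Also, $\E Y$ lies between $\sigma^2|\ell|^2$ and a constant times $|\ell|^2$. This proves (ii).

\paragraph{A good linear function.}
Let $\ell^*$ have the component $v^*$ at each index $(P,a_P)$, and zero elsewhere. Then $\ell^*\in U$ and $|\ell^*|^2\le2^b$. On $\mathcal G$, its links vanish and its $r$th signal vector is $m^{-1/2}\theta_rv^*$. Hence
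\[
\ip{\ell^*,x}=\ip{\theta,\zeta}/\sqrt m+\text{noise}.
\]
Given $\mathbf A$ and $\zeta$, the noise is centered and has variance at most $2^b(\Lambda_2\delta+\sigma^2)$. Choose $\delta<1/10$ with $\delta\le\eta/(3J)$ and $2^b\Lambda_2\delta\le\gamma/4$. The noise then contributes at most $\gamma/2$ to $\err_\cD(\ell^*)$. The rest contributes at most $2\cdot\gamma/4$, by Lemma~\ref{lem:label}. This proves (iii).
\end{proof}

\section{Reduction}

We prove the stronger statement that an efficient algorithm cannot even detect that the label depends on the example. Call a circuit $\phi:\R^d\times\R\to[-1,1]$ a \emph{distinguisher} for $\cQ$ if $|\E_\cQ\phi-\E_{\cQ^\otimes}\phi|\ge d^{-C}$.

\begin{theorem}\label{thm:detect}
Fix $k,\gamma,\eta,C$. Take $\nu$, $B$ and $\eps$ from Section~\ref{sec:hard}, and let $c=\eps/2$. Consider an SQ algorithm with $d^C$ queries, tolerance $d^{-C}$ and running time polynomial in $d^{(\log d)^c}$. Suppose that, for all large $d$, it outputs a distinguisher with probability $2/3$ whenever $\cQ$ has label law $\nu$ and is an $\eta$-contamination of a distribution satisfying (i)--(iii). Then SH is false.
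\end{theorem}

The proof has two steps, which we state first. Write $w^*_\pi$ for the key of the sequence $\pi$.

\begin{lemma}[Listing the Key]\label{lem:list}
Assume an algorithm as in Theorem~\ref{thm:detect}. There is a randomized procedure that takes $\Psi$ and $\pi$, runs in time $2^{O(n^{1-\eps/2})}$, and outputs at most $2^{\gamma_1bh}$ strings. If $\Psi$ is stable, they include $w^*_\pi$ with probability $1-2^{-\Omega(n)}$.
\end{lemma}

\begin{lemma}[Decoding the Assignment]\label{lem:decode}
Assume a procedure as in Lemma~\ref{lem:list}. Given a stable $\Psi$, one can compute in time $2^{O(n^{1-\eps/2})}$ a set of assignments to the variables of $\Phi$. With probability at least $1/2$, one of them differs from $w^*$ on at most $4\gamma_1n$ of these variables.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
Given a 3CNF of size $s$, compute $\Phi$ by Fact~\ref{fact:pcp}. Repeat the following $2^{O(h\log n)}$ times. Draw $\Psi$ by Lemma~\ref{lem:iso}, and run Lemma~\ref{lem:decode}, stopping it at its time bound. Accept if some resulting assignment violates fewer than $\gamma_0n$ clauses of $\Phi$.

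An unsatisfiable input is never accepted. For a satisfiable input, with probability at least $2/3$ some repetition succeeds in both lemmas. It then produces an assignment that violates at most $2h+4\gamma_1D_0n<\gamma_0n$ clauses. The total time is $2^{O(n^{1-\eps/2})}\le2^{O(s^{1-\eps/3})}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound $M$ depends only on $\gamma$. Decreasing $\eta$ makes the problem easier, so assume $\eta\le\gamma/(8M^2)$. Suppose $\err_\cD(f)\le1-\gamma$. Clip $f$ to $[-M,M]$, which does not increase its error, and let $\phi(x,y)=\min\{1,(f(x)-y)^2/(4M^2)\}$. Then
\[
4M^2\,\E_\cQ\phi\le1-\gamma+4M^2\eta\le1-\gamma/2 .
\]
Under $\cQ^\otimes$ the label is independent of $x$ and has variance at least $1$, so $4M^2\E_{\cQ^\otimes}\phi\ge1$. Thus $\phi$ is a distinguisher for large $d$, and Theorem~\ref{thm:detect} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
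Apply Theorem~\ref{thm:detect} with parameters $\gamma',\eta'$ much smaller than $\min(\gamma,\eta)$. Let $\ell$ satisfy $\err_\cD(\ell)\le\gamma'$, and put $z=(\gamma')^{1/3}$. Since $\mathsf W_2(\nu,N(0,1))\le\gamma'$, we have $\Pr_\cD[|y|\le z]=O(z)$. By Markov's inequality, $\Pr_\cD[|y-\ip{\ell,x}|\ge z]\le z$. So the law of $(x,\sign y)$ under $\cQ$ is within $\eta'+O(z)\le\min(\eta,\gamma/2)$ of the law of $(x,\sign\ip{\ell,x})$ under $\cD$.

Run the learner on $(x,\sign y)$ to obtain a classifier $f$. If it succeeds, $f(x)\sign y$ has mean at least $\gamma$ under $\cQ$. It has mean zero under $\cQ^\otimes$, so it is a distinguisher.
\end{proof}

\subsection{Listing the Key}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Let $\tau=d^{-C}$ and fix a choice of colors. For a candidate key $a'\in(\{\pm1\}^h)^b$ and a nonempty $R\subseteq[m]$, let
\[
\chi_{a',R}=\prod_{r\in R}\prod_{i=1}^bs_{r,i}(a'_i).
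\]
For a query $\phi$ and a value $z\in\cY$, define
\[
\wt_{\phi,z,R}(a')=\E\Big[\Big(\E\big[\phi(x,z)\,\chi_{a',R}\,\big|\,Z_1,\dots,Z_m\big]\Big)^2\Big].
\]
These weights have three properties.

First, they can be estimated without $w^*$. Run Steps 1--3 of Construction~\ref{con:Q} twice, using the same $Z_1,\dots,Z_m$ and fresh randomness otherwise. The product of the two values of $\phi(x,z)\chi_{a',R}$ lies in $[-1,1]$, and its mean is the weight.

Second, $\sum_{a'}\wt_{\phi,z,R}(a')\le1$. For fixed $R$, the functions $\chi_{a',R}$ are distinct monomials in the table entries. They are therefore orthonormal, also given $Z_1,\dots,Z_m$, and Bessel's inequality applies.

Third, the true key $a$ satisfies
\begin{equation}\label{eq:gap}
|\E_\cQ\phi-\E_{\cQ^\otimes}\phi|\le2^m\max_{z,R}\wt_{\phi,z,R}(a)^{1/2}.
\end{equation}
To see this, let $\theta^z(\zeta)$ be the sign vector with $\rk(\theta^z(\zeta),\zeta)=z$. Then
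\[
\one\{y=z\}-2^{-m}=2^{-m}\sum_{R\ne\emptyset}\chi_{a,R}\prod_{r\in R}\theta_r^z(\zeta).
\]
Multiply by $\phi(x,z)$, sum over $z$ and take expectations. The left side becomes $\E_\cQ\phi-\E_{\cQ^\otimes}\phi$. On the right, the last product is a sign determined by $Z_1,\dots,Z_m$. Cauchy--Schwarz then gives \eqref{eq:gap}.

The procedure simulates the SQ algorithm. It supplies unlabeled examples by Steps 1--3, and answers each query by an estimate of $\E_{\cQ^\otimes}\phi$ accurate to $\tau/2$. It treats the output as one more query. Put $\tau_0=4^{-m-1}\tau^2$. For all queries and all $z,R,a'$, it estimates the weight to within $\tau_0/4$, and it lists $a'$ if some estimate for $a'$ is at least $3\tau_0/4$. It does this $n$ times for each of the $2^{o(h)}$ choices of colors, and returns the union of the lists.

With $\poly(d)$ samples per estimate, all estimates are accurate with probability $1-2^{-\Omega(n)}$. In that case, the second property shows that each simulation lists $O(d^{3C})$ strings. By \eqref{eq:d} and \eqref{eq:b}, the union has size at most
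\[
d^{3C+1}\le2^{(3C+1)(\Delta+2)h}\le2^{\gamma_1bh}.
\]
If it is larger, the procedure returns the empty list instead. The running time is $2^{O(h^{1+c})}\le2^{O(n^{1-\eps/2})}$.

Now suppose that $\Psi$ is stable, and consider a simulation with the correct colors. By Lemma~\ref{lem:valid}, the guarantee of the algorithm applies to $\cQ$. Define an oracle that returns the simulated answer whenever it is within $\tau$ of $\E_\cQ\phi$, and returns $\E_\cQ\phi$ otherwise. This oracle is legal. So with probability $2/3$, either some simulated answer is illegal, or the simulation outputs a distinguisher.

In both cases, if the estimates are accurate, some query of the simulation makes the left side of \eqref{eq:gap} at least $\tau/2$. Then $a$ has a weight of at least $\tau_0$, and it is listed. The $n$ repetitions give the stated probability.
\end{proof}

\subsection{Decoding the Assignment}

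\begin{proof}[Proof of Lemma \ref{lem:decode}]
We use the halving argument from online learning~\cite{Lit88}. Given the list for $\pi$ and the first $i-1$ bits of $w^*_\pi$, predict bit $i$ by a majority vote among the listed strings with that prefix. Each mistake at least halves the number of consistent strings. If the list contains $w^*_\pi$, there are at most $\gamma_1bh$ mistakes among the $bh$ positions. So for uniform $\pi$ and uniform $i\in[bh]$, the prediction is wrong with probability at most $\gamma_1+o(1)$.

Choose $i$, and all entries of $\pi$ other than the $i$th, at random. For every unused variable $u$ of $\Phi$, compute the list obtained by putting $u$ in position $i$. Each possible prefix now yields a prediction for every such $u$. It therefore yields an assignment, in which the other $bh-1$ variables are set arbitrarily. Output these at most $2^{bh}$ assignments.

The true prefix does not depend on $u$. For this prefix, the expected number of wrong predictions is at most $(\gamma_1+o(1))n$. By Markov's inequality, it is at most $3\gamma_1n$ with probability at least $1/2$. Finally, $bh\le\gamma_1n$.
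\end{proof}

\section{Limits of the Lower Bound}

Most SQ lower bounds count only queries and need no complexity assumption. Here no such bound is possible. The algorithm below is a standard filter, of the kind analyzed by Zhu, Jiao and Steinhardt~\cite{ZJS22}. We claim no novelty for it, and include it to check that it works in the model of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:filter}
Let $\cD$ be a distribution on $\R^d\times[-M,M]$ that satisfies \eqref{eq:hyp} and condition (ii). Suppose $K_4\eta$ is below a small absolute constant. Given an $\eta$-contamination of $\cD$, an SQ algorithm finds a linear function with error at most $\opt(\cD)+O(\sqrt{K_4\eta})M^2$. Its number of queries and its inverse tolerance are $\poly(d,B,1/\eta)$. If \eqref{eq:hyp} has a degree-$4$ sum-of-squares proof, its running time is also polynomial.
\end{proposition}

\begin{proof}
Let $\Sigma=\E_\cD\, xx^\top$ and $r^2=dB/\eta$. We maintain a weight function $w$ with values in $[0,1]$. Initially it is the indicator of $\{|x|\le r,\ |y|\le M\}$. The invariant is that the inlier mass removed exceeds the outlier mass removed by at most $\eta$. This holds initially by Markov's inequality. It implies that at most $2\eta$ inlier mass is ever removed. By Cauchy--Schwarz and \eqref{eq:hyp}, $\Sigma_w=\E_\cQ[w\,xx^\top]$ then satisfies $\Sigma_w\succeq\Sigma/2$.

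Query the weighted moments of degree at most $4$. Since $\Sigma_w\succeq I/(2B)$, inverse-polynomial accuracy suffices to do one of two things. Either we find a unit vector $u$ with
\[
\E_\cQ[w\ip{u,x}^4]\ge8K_4(u^\top\Sigma_wu)^2,
\]
or we conclude that the reverse inequality holds for all $u$ with the constant $10K_4$. In the first case, inliers contribute at most half of the left side. So multiplying $w$ by $1-\ip{u,x}^4/r^4$ preserves the invariant. It also removes mass at least $B^{-2}r^{-4}$. Hence the second case occurs after polynomially many rounds.

At that point, let $\cD'$ be the normalized weighted distribution. It is within $O(\eta)$ of $\cD$ in total variation, and it satisfies \eqref{eq:hyp} with constant $10K_4$. Output its least-squares solution, computed to excess error $\eta M^2$. Lemma~3.2 of~\cite{KKM18}, whose proof uses only \eqref{eq:hyp}, applied with reference vector zero, gives for every $\ell$
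\[
\err_\cD(\ell)\le\big(1+O(\sqrt{K_4\eta})\big)\err_{\cD'}(\ell)+O(\sqrt{K_4\eta})M^2 .
\]
The same bound holds with $\cD$ and $\cD'$ exchanged. These two bounds and $\opt(\cD)\le M^2$ give the stated error.

Only the search for $u$ is inefficient. Given a certificate, use semidefinite programming to search instead for a degree-$4$ pseudo-expectation $\tilde{\E}$ with $\tilde{\E}|u|^4=1$, and replace $\ip{u,x}^4$ by $\tilde{\E}\ip{u,x}^4$. The inequalities used for the filter were \eqref{eq:hyp}, comparisons of squared positive semidefinite forms, and $0\le\ip{u,x}^4\le|u|^4|x|^4$. All have degree-$4$ sum-of-squares proofs, so the analysis is unchanged.
\end{proof}

\appendix

\section{Isolating a Stable Solution}\label{app:iso}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
In this proof, assignments are vectors in $\mathbb F_2^n$ and $|e|$ is Hamming weight. Let $s=\lceil n/\lambda^2\rceil$. Let $X_j$ be the set of assignments that violate at most $js$ clauses of $\Phi$. Since $X_0$ is nonempty and every $X_j$ has size at most $2^n$, there is a $j\le\lambda$ with $|X_{j+1}|\le2^h|X_j|$. Fix this $j$. Note that $js\le2h$, and put
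\[
m_0=\lceil\log_2|X_j|\rceil+4h\lceil\log_2n\rceil\le2n .
\]

The algorithm makes the following independent random choices.
\begin{enumerate}
\item It guesses $m_0$ uniformly from $[2n]$. It draws a matrix $H_0\in\mathbb F_2^{m_0\times n}$ whose entries are $1$ independently with probability $(\ln n)/h$.
\item For each power of two $\omega\le h$, it draws a matrix $H_\omega$ with $100\omega\lceil\ln n\rceil$ rows, whose entries are $1$ independently with probability $1/(2\omega)$.
\item It draws a uniform right-hand side for every row of these matrices.
\item It deletes from $\Phi$ a uniformly random set of at most $2h$ clauses.
\end{enumerate}
The \emph{system} consists of the remaining clauses and all the parity equations. Assume that $m_0$ was guessed correctly. By Chernoff bounds, with probability $1-o(1)$ each variable occurs in $O(\lambda\log n)$ rows.

\paragraph{Distant assignments.}
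If $|e|\ge h$, each coordinate of $H_0e$ takes either value with probability at most $(1+n^{-2})/2$. Hence
\[
\Pr[|H_0e|\le s]\le2(2n+1)^s2^{-m_0}.
\]
Call $w\in X_j$ \emph{isolated} if $|H_0(w-w')|>s$ for every $w'\in X_{j+1}$ with $|w-w'|\ge h$. By a union bound, a given $w$ fails to be isolated with probability at most $2^{h+1}(2n+1)^sn^{-4h}=o(1)$. So with probability $1-o(1)$, at least half of $X_j$ is isolated.

Two isolated assignments with the same image under $H_0$ are at distance less than $h$. The isolated assignments therefore have at least $|X_j|/(2(n+1)^h)$ distinct images. With probability $2^{-O(h\log n)}$, the right-hand side for $H_0$ equals $H_0w^*$ for some isolated $w^*$. Fix one such $w^*$.

\paragraph{Nearby assignments.}
If $\omega\le|e|<2\omega$, each coordinate of $H_\omega e$ is $1$ with probability at least $0.3$. A Chernoff bound gives $\Pr[|H_\omega e|<\omega]\le n^{-3\omega}$. There are at most $n^{2\omega}$ such vectors. So with probability $1-o(1)$, every $e$ with $0<|e|<h$ has $|H_\omega e|\ge|e|/2$ for some $\omega$.

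The matrices $H_\omega$ have $O(h\log n)$ rows in total. With probability $2^{-O(h\log n)}$, their right-hand sides are satisfied by $w^*$, and the deleted clauses are exactly those that $w^*$ violates.

\paragraph{Stability of the system.}
Assume all these events, so that $w^*$ satisfies the system. We claim that every $w$ violates at least $|w-w^*|/\lambda^2$ of its constraints. If $|w-w^*|<h$, this follows from the previous paragraphs. Otherwise, either $w$ violates more than $s$ of the remaining clauses, or $w\in X_{j+1}$. In the second case it violates more than $s$ rows of $H_0$, because $w^*$ is isolated. Since $s\ge n/\lambda^2$, the claim follows.

\paragraph{Conversion to a 3CNF.}
Compute each nonempty parity by a balanced binary tree of XOR gates. Use a new variable and four clauses for each gate, and a unit clause at the root. Together with the remaining clauses of $\Phi$, this gives $\Psi$. It has $O(n\lambda\log n)\le n\lambda^2$ variables, each in $O(\lambda\log n)\le\lambda^2$ clauses. Extend $w^*$ by the values of the gates.

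Suppose an assignment violates $v$ clauses of $\Psi$. Its restriction to the original variables violates at most $v$ constraints of the system. So it differs from $w^*$ on at most $\lambda^2v$ of those variables. Any gate on which it differs from $w^*$ lies on the path to a root from one of these variables or from a violated gate. There are $O(\lambda^3v\log^2n)$ such gates. The total distance is thus at most $\lambda^4v$, and $\Psi$ is stable.
\end{proof}

\end{document}
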